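# Phrasebook: Reducible $O(1/\epsilon)$-Word Sketches for Counting Phrases of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent-element sketches such as *Topkapi* count items within $\epsilon N$ using about $1/\epsilon$ cells. On text, the items of interest are phrases, and these sketches pay again for every phrase length. We show that this cost can be avoided. *Phrasebook* is a randomized one-pass summary of $O(1/\epsilon)$ machine words. It estimates the frequency of any given phrase, of any length, within $\epsilon N$ with probability $0.9$. With $O(\epsilon^{-1}(\log\log\epsilon^{-1})^2)$ words, it is correct for all phrases at once with probability $0.9$, which gives approximate top-$K$ lists for every length. The summary retains the identities of frequent phrases and has $\mathrm{polylog}(1/\epsilon)$ amortized update time. It is *reducible* along every merge tree chosen independently of its randomness. On large alphabets, the first space bound is optimal even for identifying frequent single letters.

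## 1 Introduction

Mandal, Jiang, Shrivastava and Sarkar [1] ask three things of a top-$K$ summary. It should have fast updates, it should identify the frequent items, and it should be *reducible*, so that machines can summarize their data separately and merge the results. Their *Topkapi* sketch provides all three. Their first motivating example is tracking popular phrases of up to four words.

The limit of four matters. *Topkapi* and the *Frequent* algorithm (*FA*) [2] treat phrases as unrelated items, so covering lengths up to $m$ takes $m/\epsilon$ counters. No summary that assigns counters to phrases can avoid this. A block of $1/\epsilon$ distinct letters, repeated many times, has $1/\epsilon^2$ phrases of length at most $1/\epsilon$, each with frequency about $\epsilon N$.

We ask whether one reducible summary can handle all lengths in the space needed for one. The answer is yes for the per-item guarantee that *Topkapi* gives. For a simultaneous guarantee, it is yes up to a squared $\log\log$ factor.

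**Our Contributions.** 1) We give a reducible summary of $O(1/\epsilon)$ words that answers each phrase query with error $\epsilon N$ and probability $0.9$. There is no limit on phrase length or merge depth. 2) With a further factor $O((\log\log\epsilon^{-1})^2)$, the guarantee holds for all phrases together. 3) We implement all operations on the compressed representation. The space bounds are worst-case and include working memory. To our knowledge, no earlier one-pass algorithm covers all lengths in $O(1/\epsilon)$ words, even without reducibility.

## 2 Background

### 2.1 Notations

The input consists of texts $S_1,\dots,S_D$ of total length $N$ over $\Sigma=\{1,\dots,\sigma\}$. A *letter* may be a character or a vocabulary entry. A *phrase* $P$ is a nonempty string. Its frequency $f(P)$ counts its possibly overlapping occurrences inside the texts, and $\mathrm{per}(P)$ is its shortest period.

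A machine word has $\Theta(\log(N\sigma/\epsilon))$ bits. Otherwise $N$ need not be known. Drawing a uniform integer from a word-sized range takes constant time. Logarithms are binary, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Reducible Summary:** Following [1, 3], each text is summarized in one pass, and summaries are merged along an arbitrary binary tree. Merging must preserve the size and error bounds. The texts and the tree are independent of the random choices. Our machines share a seed of $O(\log(1/\epsilon))$ words.

### 2.2 Offline Algorithms

Suffix trees count all phrases exactly in $O(N)$ words. Orlandi and Venturini [4] give an index of $O(1/\epsilon)$ words with error $\epsilon N$. This is the closest earlier result. Their index is built from the Burrows–Wheeler transform of the complete text. Generic merge-and-reduce conversions of static summaries lose factors of $\log(\epsilon N)$.

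### 2.3 Streaming Algorithms

**Counter-based Algorithms:** Hierarchical heavy hitter algorithms [5] cover lengths up to $m$ with $O(m/\epsilon)$ counters. Dinklage, Fischer and Prezza [6] combine *FA* with a trie for use in compression. Bernardini et al. [7] show that this trie, and a substring adaptation of HeavyKeeper, can fail to find the most frequent substrings.

**Quantile-based Algorithms:** Strings with a given prefix are consecutive in sorted order, so a quantile sketch can count them. The mergeable sketch of Karnin, Lang and Liberty [8] keeps $O(1/\epsilon)$ items for one query and $O(\epsilon^{-1}(\log\log\epsilon^{-1})^2)$ items for all queries. Here, however, each item would be a window of $m$ letters. We obtain the same two bounds measured in words.

We use several known components: mergeable *FA* [3], the compactors of [3, 8], pivotal sampling [9], and recompression [10]. The randomized form of recompression, and the description of a substring by its boundary blocks, follow [11, 12]. What is new is the recursion in which quantile sketches store one another's strings, and the scheme that bounds its losses under arbitrary merging.

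## 3 Our Proposal: Phrasebook

### 3.1 Intuition

A quantile sketch of the suffixes already has the right number of items. The difficulty is storing their text.

A locally consistent parsing shrinks the text by a constant factor. It maps each phrase to a shorter *core* and a constant number of boundary pieces. If a phrase is frequent, so is its core. We therefore keep a second quantile sketch for the shrunken text. An item of the first sketch stores its boundary pieces and a pointer into the second. If no suitable pointer exists, the item is shortened until one does.

The second sketch sees fewer inputs, so it can be both smaller and more accurate in absolute terms. It points into a third, and so on. Sizes and errors both form geometric series.

Merging creates a further problem. A core can be missing by chance, and the resulting loss can recur at every scale of the merge tree. We therefore keep a separate sketch for every possible final scale. A sketch intended for a scale $g$ steps ahead currently has exponentially few items. Each of them can afford $O(g)$ boundary pieces and can point to a text that has been shrunk $g$ more times. The losses then form a geometric series across scales too.

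### 3.2 Phrasebook: Algorithm Description

The parameters are $k=4^I\ge4$ and a power of two $p\ge2$. Put $L=3k$ and $J=32I$. Reversing all texts and queries preserves frequencies, so we assume that each text arrives from right to left.

**Keys and chunks.** The *window* at position $z$ of a text $S$ is $u_z=S[z..z+L)$, cut off at the end of $S$. The *key* of $z$ is $u_z$, with one exception. If $|u_z|=L$ and $\mathrm{per}(u_z)\le k$, the key is the longest prefix of $S[z..]$ with period $\mathrm{per}(u_z)$. Let $F(X)$ be the number of keys that start with $X$.

Split the positions of each text, in arrival order, into groups of $k$. The last group may be smaller. The *chunk* of a group consists of its letters and the next $L$ letters, where these exist. Each letter lies in at most four chunks.

A text is summarized by merging its chunks one at a time. The whole computation is thus a binary tree with chunks as leaves. Each position belongs to the leaf of its group. We count a node as its own ancestor.

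**Parsing.** A *piece* is a nonempty string. In a sequence of pieces at level $j$, adjacent pieces $a,b$ are separated by a *cut* as follows:

- For even $j$, there is a cut if $a\ne b$.
- For odd $j$, there is a cut unless $h_j(a)=0$ and $h_j(b)=1$.

Here $h_j=\beta_j\circ\varphi$. The $\beta_j$ are drawn independently from a pairwise independent family of uniform bit functions. The map $\varphi$ is an independent Karp–Rabin fingerprint. Its modulus, of size $\mathrm{poly}(k\sigma)$, is chosen so that any fixed chunk has a collision between distinct substrings with probability at most $k^{-2}$.

Cuts divide a sequence $u$ into *blocks*. To form $u'$, drop the first and last blocks and concatenate each remaining block into one piece. The result is a possibly empty sequence at level $j+1$. A string is a level-0 sequence of letters. We write $u^{(j)}$ for the sequence reached at level $j$ by iterating this operation.

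Define the *mass* of a chunk by
$$W(C)=\sum_{i=0}^{I}16^i\,|C^{(32i)}|,$$
where lengths count pieces. The mass $W(v)$ of a node is the sum over its leaves, and $W$ is the mass of the root. The *epoch* of $v$ is $t(v)=\lceil\log_pW(v)\rceil$.

**Table.** Each node keeps an *FA* table of at most $k$ pieces. A leaf counts the occurrences of pieces in $C^{(0)},\dots,C^{(J)}$. An occurrence that persists for several levels is counted once. An internal node adds its children's counters. In both cases, the $(k+1)$-st largest counter, if there is one, is subtracted from all counters. Nonpositive entries are deleted.

**Stacks.** For every *tier* $0\le i<I$ and every $T\ge t(v)$, node $v$ has a quantile sketch called *stack* $(i,T)$. Section 4.2 shows that only $O(\log k)$ stacks per tier need to be stored.

The tier-0 inputs of a leaf are the keys of its group. For $i\ge1$, its tier-$i$ inputs are the nonempty suffixes of $C^{(32i)}$. There are therefore at most $16^{-i}W(v)$ tier-$i$ inputs below $v$. For stack $(i,T)$, set
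$$n=p^T16^{-i},\qquad\kappa=k4^{-i},\qquad H=6\log p,\qquad B=H+\log\kappa.$$
The stack has buffers $b=0,\dots,B$. Buffer $b$ holds items of weight $w_b=n/(\kappa2^b)$. The capacities are
$$c_b=\kappa H\quad(1\le b\le H),\qquad c_b=2\lceil\kappa2^{-b/2}\rceil\quad(H<b\le B).$$
Buffer 0 is never compacted.

Inputs have weight 1. If $w_0<1$, all inputs are kept. If some $w_b$ equals 1, they enter buffer $b$. Otherwise they are *loose*. Two operations, both using fresh randomness, reduce the stack.

- *Sampling.* Take two loose items of weights $x,y<w:=w_B$. If $x+y\le w$, choose one with probability proportional to its weight, give it weight $x+y$, and delete the other. Otherwise give one weight $w$ and the other $x+y-w$. The first gets $w$ with probability $(w-y)/(2w-x-y)$. An item of weight $w$ moves to buffer $B$.
- *Compaction.* Suppose buffer $b\ge1$ has at least $c_b$ items. If their number is odd, leave one aside. Sort the rest lexicographically. By a fair coin, move either the odd-ranked or the even-ranked items to buffer $b-1$, and delete the other sorted items.

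Both operations preserve total weight.

**Truncation.** Consider stack $(i,T)$ at a node $v$ of epoch $t$, and put
$$d=\min\{I,\ i+1+T-t\}.$$
A string $u$ of this tier is *admissible* if:

- **(A1)** every piece of $u^{(j)}$, for $32i\le j\le J$, is in the table of $v$; and
- **(A2)** either $u^{(32d)}$ is empty, or $d<I$ and $u^{(32d)}$ is a prefix, as a sequence of pieces, of an item in stack $(d,t)$ of $v$.

In tier 0, these conditions are applied to the first $L$ letters only.

**Algorithm 1: Phrasebook at a node $v$**

1. Compute $W(v)$, $t(v)$ and the table.
2. For $i=I-1,\dots,0$ and each $T\ge t(v)$:
   - Collect the leaf's inputs, or the items of both children's stacks $(i,T)$, keeping weights and buffers.
   - Replace each item's string by its longest admissible prefix, which may be empty.
   - Sample until at most one loose item remains.
   - For $b=B,\dots,1$, compact buffer $b$ if it has at least $c_b$ items.

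The estimate $\hat f(P)$ is the total weight of the items that start with $P$ in stack $(0,t(\mathrm{root}))$.

### 3.3 Phrasebook: Properties

**Theorem 3.1.** *Let $0<\epsilon\le1/4$. In the model of Section 2.1, Phrasebook is a reducible summary with either of the following guarantees.*

*(a) It uses $O(1/\epsilon)$ words, and each fixed phrase $P$ satisfies $|\hat f(P)-f(P)|\le\epsilon N$ with probability at least $0.9$.*

*(b) It uses $O(\epsilon^{-1}(\log\log\epsilon^{-1})^2)$ words, and with probability at least $0.9$ this inequality holds for all phrases simultaneously.*

*The space bounds are worst-case and include working memory. Up to $\mathrm{polylog}(1/\epsilon)$ factors, summarizing a text $S$ takes time $|S|+1/\epsilon$, a merge takes time $1/\epsilon$, and a query takes time $|P|$.*

The median of $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$. Part (a) then has the same $O(\epsilon^{-1}\log(1/\delta))$ size as *Topkapi*.

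Every phrase with a positive estimate is a prefix of a stored string, so frequent phrases can be read from the summary. On the event in (b), for every $m$ and $K$, the $K$ length-$m$ phrases with the largest estimates have frequency at least $f_K-2\epsilon N$. Here $f_K$ is the $K$-th largest frequency at that length.

The stored weights sum to $N$. Hence (a) yields a list of at most $1/\epsilon$ letters, namely those with estimate at least $\epsilon N$. Each letter of frequency at least $2\epsilon N$ is listed with probability at least $0.9$. This task alone requires the space we use.

**Proposition 3.2.** *If $\epsilon\sigma\ge100$, any summary that yields such a list needs $\Omega(\epsilon^{-1}\log(\epsilon\sigma))$ bits. This is $\Omega(1/\epsilon)$ words when $\sigma\ge100/\epsilon^2$ and words have $\Theta(\log\sigma)$ bits.*

### 3.4 Practical Considerations

The constants in our proofs are large, and we report no experiments. Occurrences that cross from one text into another are not counted, so data should be divided at document boundaries. We do not know whether all lengths can be handled simultaneously in $O(1/\epsilon)$ words, either with randomness as in (b) or deterministically.

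## 4 Implementation

### 4.1 Parsing and the Table

**Lemma 4.1.**

*(i) If $u$ occurs in a sequence $y$ at the same level, then $u'$ occurs in $y'$ over the corresponding letters. If $u$ is a prefix of $y$, then $u'$ is a prefix of $y'$.*

*(ii) The decomposition of a piece at every lower level is determined by its letters.*

*(iii) Adjacent pieces at an odd level are distinct.*

**Proof:** A cut depends only on its two adjacent pieces. Thus the interior blocks of $u$ are interior blocks of $y$. If $u$ is a prefix, its first cut, if any, is the first cut of $y$. This proves (i).

The letters of a piece are covered by whole pieces at every lower level. Each such covering determines its internal cuts, and so determines the next covering. This proves (ii).

By (ii), two adjacent equal pieces at an odd level would come from adjacent runs of the same piece. No cut separates such runs, which proves (iii). ∎

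By (i), every prefix of an admissible string is admissible. By (ii), every piece other than a letter has a unique creation level and a unique *rule*, either $ab$ or $a^r$ with $r\ge2$. Every block is likewise a single piece, a pair or a power.

**Lemma 4.2.** *A piece absent from the table of $v$ has at most $2W(v)/k$ counted occurrences below $v$. If a piece is present, so are the pieces in its rule.*

**Proof:** The counted occurrences in a chunk $C$ form a forest with $|C|$ leaves and no unary nodes. There are fewer than $2|C|\le2W(C)$ of them. Subtracting $\theta$ lowers any one counter by at most $\theta$ and their sum by at least $(k+1)\theta$. This gives the first claim.

In a chunk, each piece in a rule has count at least that of the piece the rule defines. Adding counters and applying $x\mapsto\max(0,x-\theta)$ preserve this inequality. ∎

A table entry can therefore store its counter, length, creation level and rule in $O(1)$ words.

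### 4.2 Size of the Summary

An admissible item $u$ is *encoded* by the first and last blocks of $u^{(j)}$ for $32i\le j<32d$, together with a pointer and a length describing $u^{(32d)}$ through (A2). This takes $O(1+g)$ words, where $g=T-t$. A tier-0 item longer than $L$ is determined by its first $L$ letters and its length.

**Lemma 4.3.** *Every summary occupies $O(k\log^2p)$ words.*

**Proof:** The total weight in stack $(i,t+g)$ is at most $np^{-g}$. Buffer $b$ therefore has at most $\kappa2^bp^{-g}$ items, and fewer than $c_b$ if $b\ge1$. Since $2^H=p^6$, buffers $0,\dots,H$ hold
$$O\big(\min\{\kappa H^2,\ \kappa p^{6-g}\}\big)=O(\kappa H^22^{-g/4})$$
items. Each later buffer holds at most
$$\min\{2\kappa2^{-b/2}+2,\ \kappa2^{b-g}\}\le2\kappa2^{-b/8-g/4}+2,$$
using $\min(x,y)\le x^{3/4}y^{1/4}$. The stack thus has $O(\kappa H^22^{-g/4}+B)$ items. This also holds when $w_0<1$, since then $n<\kappa$.

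Put $G=2\log k+7$. For $g\ge G$, the total weight is below $w_B=n/(\kappa^2p^6)$. The stack is then empty or has one loose item, and only the first case of sampling has been used. Also $d=I$ at this node and all its descendants. The processing so far is therefore the same for all $T\ge t+G$, and one copy per tier serves them all. This sharing leaves the distribution of each individual stack unchanged, conditional on the higher tiers.

Summing over $i<I$ and $g\le G$, with $O(1+g)$ words per item, gives
$$O\big(kH^2+(H+\log k)\log^3k\big)=O(kH^2).\qquad∎$$

### 4.3 Operations on Encoded Strings

By (A2) and downward induction on tiers, every stored item has an empty level-$J$ sequence. Its *outline* is the list of its first and last blocks at all levels. These $O(J)$ blocks spell out the item, or its first $L$ letters in tier 0. We use four operations.

**Locating.** To find the block of $u^{(j)}$ containing a given letter, scan the outline and descend through the rules. This takes $O(J)$ time.

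**Taking a prefix.** Let $y$ be a prefix of $u$. By Lemma 4.1(i), $y^{(j)}$ is a prefix of $u^{(j)}$. Locate the block containing its last letter. This gives the last block of $y^{(j)}$, and $y^{(j+1)}$, if nonempty, ends where that block starts. The first block is inherited from $u^{(j)}$, shortened if necessary. We obtain the outline of $y$ in $O(J^2)$ time. Applied at both ends, the same procedure handles any contiguous part of a parsed chunk and detects whether its level-$J$ sequence is empty.

**Decoding.** Follow at most $I$ pointers, taking a prefix at each. This recovers an outline in $O(J^3)$ time.

**Comparing.** We compute the longest common prefix of nonempty sequences $u,y$ recursively. Suppose both have at least two blocks and their first blocks agree. Then skip those blocks and the blocks in the longest common prefix of $u',y'$. Otherwise skip nothing.

The next two blocks either differ, or one of them is the last block of its sequence. The common prefix cannot extend past either of them. If it did, the following cut would be shared, so the blocks would be equal and neither would be last. Comparing these two blocks therefore finishes the computation, and locating the next pieces gives the order. The total time is $O(J^2)$. Tier 0 uses the order of $\Sigma$, and compares lengths when the first $L$ letters agree. Other tiers may order pieces by table address.

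### 4.4 Updates, Merges and Queries

**Lemma 4.4.** *Algorithm 1 takes $k\,\mathrm{polylog}(kp)$ time and $O(k\log^2p)$ words per node. A query takes $|P|\,\mathrm{polylog}(kp)$ time.*

**Proof:** A chunk is parsed level by level, and its forest occupies $O(k)$ words. Equal pieces in a chunk, or in two tables, are identified by sorting rules in order of creation level.

Next consider the keys of a group contained in $[b-k,b)$, where $b$ is the position just after the group. Every full window of the group contains $S[b..b+2k)$. Compute the shortest period $q$ of this string. If such a window has shortest period at most $k$, the periodicity lemma (Fact 5.1) shows that this period is $q$. One scan finds how far the period extends in the chunk. If it extends through $S[b..b+L)$, the key ends where the key of $b$ ends, which we remember from the previous chunk. All key lengths are thus found in $O(k)$ time.

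The longest admissible prefix of an item is found by binary search. To test a prefix, reject it if its level-$J$ sequence is nonempty, and otherwise compute its outline. By Lemma 4.2, (A1) holds exactly when the outline's pieces are in the new table. Condition (A2) is tested by binary search in the sorted items of stack $(d,t)$, which is already complete.

Stacks are processed one at a time. An item in progress is held as a length and a pointer to its source, either the chunk or a child's summary. Outlines are decoded on demand, and only surviving items are encoded. This gives the stated bounds.

For queries, keep stack $(0,t)$ sorted, with prefix sums of its weights, and use binary search. If $|P|>L$, first check that $P$ continues the shortest period of its first $L$ letters. ∎

## 5 Phrasebook: Theoretical Analysis

We recall two known facts.

**Fact 5.1 (Fine and Wilf [13]).** *A string with periods $q,r$ and length at least $q+r$ has period $\gcd(q,r)$.*

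**Fact 5.2 (Freedman [14]).** *Suppose a martingale $(M_s)$ starts at zero, has increments of absolute value at most $R$, and has total conditional variance at most $V$. Then*
$$\Pr[\max_s|M_s|\ge y]\le2\exp\left(-\frac{y^2}{2V+2Ry/3}\right).$$

The main estimate is the following.

**Theorem 5.3.** *For every fixed choice of hash functions and every nonempty string $X$,*
$$\|\hat f(X)-F(X)\|_p\le30W/k.$$

We prove it in Section 5.3, after three lemmas.

### 5.1 Keys and Mass

**Lemma 5.4.** *Every phrase satisfies $|F(P)-f(P)|\le N/k$.*

**Proof:** If $|P|\le L$, the two counts are equal. If $|P|>L$ and $\mathrm{per}(P)\le k$, Fact 5.1 shows that the first $L$ letters of $P$ have shortest period $\mathrm{per}(P)$. Every occurrence of $P$ is then a prefix of its key, so the counts are again equal.

In the remaining case, $F(P)=0$. Occurrences of $P$ in a text start more than $k$ positions apart, so their first $k$ letters are disjoint. Hence $f(P)\le N/k$. ∎

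**Lemma 5.5.** *We have $W\ge N$ and $\mathbb EW\le16N$.*

**Proof:** The first claim is immediate. Fix a chunk $C$ and a fingerprint without collisions on it. At an odd level, Lemma 4.1(iii) shows that each adjacent pair is cut with probability $3/4$, conditional on earlier levels. The next sequence has at most as many pieces as there are cuts. Therefore
$$\mathbb E|C^{(32i)}|\le(3/4)^{16i}|C|\le32^{-i}|C|,$$
and the conditional expectation of $W(C)$ is at most $2|C|$. We always have $W(C)\le2k^2|C|$, so fingerprint collisions contribute at most another $2|C|$. Finally, $\sum_C|C|\le4N$. ∎

### 5.2 Error from Sampling and Compaction

Fix the hash functions from now on. The masses, epochs and tables are then fixed.

Nodes with the same value $s=\lceil\log W(v)\rceil$ form disjoint upward *paths*, because two siblings with value $s$ have a parent with a larger value. The tops of these paths have disjoint leaf sets, each of mass greater than $2^{s-1}$. Each path lies within one epoch. The number of paths in epoch $t$ is thus at most
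$$\sum_{s>(t-1)\log p}\frac{2W}{2^s}=\frac{2W}{p^{t-1}}.\tag{1}$$

Fix a stack $(i,T)$ and condition on all coins of higher tiers. Let $\mathcal A$ be a fixed set of strings whose members are consecutive in every sort performed by this stack. Let $U$ be a fixed set of nodes of epoch at most $T$. Write $\xi(v)$ for the total change in the weight of $\mathcal A$ caused by sampling and compaction at nodes of $U$ in the subtree of $v$.

**Lemma 5.6.** *For each path $\pi$ of epoch at most $T$, there is a random variable $M_\pi\ge0$ such that*
$$|\xi(v)|\le\frac{4^{-i}W(v)}k+M_\pi\quad\text{for all }v\in\pi,\qquad\|M_\pi\|_p\le\frac{13\cdot4^{-i}p^{T-1}}k.$$

**Proof:** A compaction of buffer $b$ changes the weight of $\mathcal A$ by zero, or by $\pm w_b$ with equal probability. Weight moves only toward buffer 0. So if there are $n_v$ inputs below $v$, buffer $b$ is compacted at most $n_v/(c_bw_b)$ times below $v$. Buffers $1,\dots,H$ contribute at most
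$$\frac{Hn_v}{\kappa H}\le\frac{4^{-i}W(v)}k.$$

List the remaining steps below the top of $\pi$ in postorder, visiting the child on $\pi$ first. Their contributions form a martingale. For each $v\in\pi$, the steps in its subtree form an initial segment. Let $M_\pi$ be the maximum absolute value of this martingale, and put $\eta=n/(\kappa p)=4^{-i}p^{T-1}/k$. All increments are at most $w_{H+1}\le\eta/p$ in absolute value.

The total conditional variance from compactions is at most
$$\sum_{b>H}\frac{nw_b}{c_b}\le\frac{n^2}{2\kappa^2}\sum_{b>H}2^{-b/2}\le\frac{1.3\,\eta^2}p.$$

A sampling step has mean zero. Its variance is at most $xy$ in the first case and $(w-x)(w-y)$ in the second. In each case this is half the increase in the sum of squared weights of the items that are loose or have left the sampler, the latter counted at weight $w_B$. That sum never exceeds $nw_B$. Sampling therefore contributes at most $nw_B/2\le\eta^2/(2p)$.

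Fact 5.2 with $V=2\eta^2/p$ gives, for $x\ge12$,
$$\Pr[M_\pi\ge x\eta]\le2\exp\left(-\frac{px^2}{4+2x/3}\right)\le2e^{-px}.$$
Integrating, $\mathbb E(M_\pi/\eta)^p\le12^p+2\,p!/p^p\le13^p$. ∎

### 5.3 Error from Truncation

**Proof of Theorem 5.3:** Stored tier-0 strings are prefixes of keys, so $F(X)=0$ implies $\hat f(X)=0$. Assume $F(X)>0$.

Let $O$ be the set of positions whose keys start with $X$. Let $P$ consist of the first $\min(|X|,L)$ letters of $X$. Put $Q_0=X$, and $Q_i=P^{(32i)}$ for $1\le i\le I$.

For $z\in O$, the phrase $P$ occurs at $z$ within the chunk of $z$. By Lemma 4.1(i), each nonempty $P^{(j)}$ occurs in that chunk's parse at a fixed offset from $z$. In particular, if $i<I$ and $Q_i$ is nonempty, distinct positions of $O$ give distinct tier-$i$ inputs starting with $Q_i$.

*Step 1: losses from the table.* Call $v$ *light* if at most $2W(v)/k$ positions of $O$ lie below it. At a node that is not light, Lemma 4.2 puts every piece of every $P^{(j)}$ in the table. Let $O^*$ consist of the positions of $O$ with no light ancestor. Summing over the maximal light nodes gives
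$$|O\setminus O^*|\le2W/k.\tag{2}$$
If $Q_I$ is nonempty, then $|O|\le16^{-I}W=W/k^2$, so the root is light. Thus $Q_I$ is empty whenever $O^*$ is nonempty.

*Step 2: losses from missing cores.* For $1\le i<I$, call a node of epoch $t$ *$i$-deficient* if $Q_i$ is nonempty and no item in its stack $(i,t)$ starts with $Q_i$. Let $D_{i,t}$ be the set of positions in $O^*$ with an $i$-deficient ancestor of epoch $t$. Define
$$\lambda_i=\max_t\big\|\,|D_{i,t}|\,\big\|_p.$$

For $0\le i<I$, a node of epoch at most $T$ *blocks* $(i,T)$ if $Q_i$ is inadmissible there for that stack. At such a node, no item starts with $Q_i$ after truncation. At any other node, truncation does not change which items start with $Q_i$, because admissibility is closed under prefixes.

Let $Z_{i,T}$ be the set of positions of $O^*$ with a blocking ancestor. Such an ancestor is not light, so it is (A2) that fails. Since $Q_I$ is empty, an ancestor of epoch $T-g$ can fail (A2) only by being $(i+1+g)$-deficient, with $i+1+g<I$. Hence
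$$Z_{i,T}\subseteq\bigcup_{g\ge0:\ i+1+g<I}D_{i+1+g,\,T-g},\qquad\big\|\,|Z_{i,T}|\,\big\|_p\le\sum_{i<d<I}\lambda_d.\tag{3}$$
Each earlier epoch is charged to a different tier. This is why the depth of the merge tree does not appear in the bound.

*Step 3: an identity.* Let $U$ be the set of nodes of epoch at most $T$ with no ancestor blocking $(i,T)$. It is determined by the tables and the higher tiers. Lemma 5.6 therefore applies with this $U$ and with $\mathcal A$ the set of strings starting with $Q_i$. Its norm bound holds conditionally on the higher tiers, and so also unconditionally.

A child of a node in $U$ either lies in $U$ or is blocking. A blocking child contributes no weight to $\mathcal A$. By induction, every $v\in U$ satisfies
$$\text{weight of }\mathcal A\text{ at }v=\#\{\text{inputs in }\mathcal A\text{ at leaves of }U\text{ below }v\}+\xi(v).\tag{4}$$

*Step 4: the recursion.* Take $i\ge1$ and $T=t$. Consider the maximal nodes among the $i$-deficient nodes of epoch $t$. They have disjoint leaf sets and lie on different paths.

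A position in $D_{i,t}\setminus Z_{i,t}$ lies below one such node $v$, and both $v$ and the position's leaf are in $U$. The left side of (4) is zero at $v$. So at most $|\xi(v)|$ of these positions lie below $v$. By Lemma 5.6,
$$|D_{i,t}|\le|Z_{i,t}|+\frac{4^{-i}W}k+\sum_{\pi\text{ in epoch }t}M_\pi.$$
Taking norms and using (1) and (3),
$$\lambda_i\le27\cdot4^{-i}\,\frac Wk+\sum_{i<d<I}\lambda_d.$$
Since $27+41/3<41$, downward induction gives $\lambda_i\le41\cdot4^{-i}W/k$.

*Step 5: the root.* Take $i=0$ and $T=t(\mathrm{root})$. Then
$$|\hat f(X)-F(X)|\le|O\setminus O^*|+|Z_{0,T}|+|\xi(\mathrm{root})|.$$
If the root is in $U$, this follows from (4). Otherwise $\hat f(X)=0$ and $Z_{0,T}=O^*$, so it holds as well. Now apply (2), (3) and Lemma 5.6, noting that $p^{T-1}<W$. The norm is at most $(2+41/3+14)W/k\le30W/k$. ∎

### 5.4 Proof of Theorem 3.1

Let $k$ be the least power of four that is at least $5\cdot10^4/\epsilon$, and put $\tau=W/k\ge N/k$. By Lemma 5.5, $W\le320N$ with probability at least $0.95$. In that case $136\tau\le\epsilon N$. By Lemma 5.4, it suffices to show $|\hat f-F|\le135\tau$ with probability $0.95$ for fixed hash functions.

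**Part (a).** Take $p=2$. Theorem 5.3 and Markov's inequality bound the failure probability by $(30/135)^2<0.05$.

**Part (b).** Let $\mathcal H$ contain the empty string and all strings $Y$ with $|Y|\le L$ and $F(Y)>\tau$. This set is closed under prefixes and has at most $kL+1$ members. We choose the following tests.

1. Every nonempty $Y\in\mathcal H$ is a test string.
2. For $Y\in\mathcal H$ with $|Y|<L$, greedily cover the letters $a$ for which $Ya\notin\mathcal H$ by $O(k)$ intervals of $\Sigma$, each with $\sum_aF(Ya)\le2\tau$. Each interval defines a test set: all strings starting with $Ya$ for some $a$ in the interval.
3. For $Y\in\mathcal H$ with $|Y|=L$, the extensions $X$ of $Y$ with $F(X)>0$ form a chain under the prefix order. Split this chain into $O(k)$ segments, on each of which $F$ varies by at most $\tau$. Their endpoints are test strings.

There are $O(k^3)$ tests. A test set is consecutive in lexicographic order, and truncation cannot move a string into it. Its weight at the root is therefore at most $2\tau+|\xi(\mathrm{root})|$, where $U$ is now the whole tree. Lemma 5.6 gives $\|\xi(\mathrm{root})\|_p\le14\tau$.

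A random variable exceeds twice its $p$-norm with probability at most $2^{-p}$. Take $p=\Theta(\log k)$ with a sufficiently large constant. With probability at least $0.95$, every test string has error at most $60\tau$ and every test set has weight at most $30\tau$.

On this event, consider any phrase $X\notin\mathcal H$. If it belongs to a test set, both $F(X)$ and $\hat f(X)$ lie in $[0,30\tau]$. Otherwise it extends a length-$L$ member of $\mathcal H$. Then either $F(X)=\hat f(X)=0$, or $X$ lies in one of the segments. Both functions are nonincreasing along a segment, so the error is at most $61\tau$.

The space and time bounds in both parts follow from Lemmas 4.3 and 4.4. ∎

### 5.5 Proof of Proposition 3.2

This is a standard entropy argument. Let $m=\lfloor1/(2\epsilon)\rfloor$, and take $m$ disjoint sets of $q=\lfloor\sigma/m\rfloor$ letters. Choose $a_j$ uniformly and independently from the $j$-th set. The text is $a_1\cdots a_m$, repeated any fixed number of times. Each $a_j$ has frequency at least $2\epsilon N$.

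Let $\ell_j$ be the number of listed letters from the $j$-th set, so $\sum_j\ell_j\le4m$. Distinguishing whether $a_j$ is listed shows that its entropy given the list is at most
$$1+\mathbb E\log(1+\ell_j)+0.1\log q.$$
By independence and concavity, the list carries at least $m(0.9\log q-1-\log5)$ bits of information about the text. The list is computed from the summary and from randomness independent of the text. The summary therefore needs $\Omega(\epsilon^{-1}\log(\epsilon\sigma))$ bits. ∎
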